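# Max-Min Diverse Partitioning with Fairness Constraints: A Hajnal–Szemerédi Theorem for Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair max-min diversification selects one subset of a dataset whose items are far apart and in which every demographic group is properly represented. Many tasks instead require the whole dataset to be divided into $q$ such subsets, with groups that overlap because they come from several sensitive attributes. We show that this is always possible at a bounded price. If each item lies in at most $t$ groups, an expected polynomial-time algorithm finds a partition that has at least half the diversity of the best *unconstrained* partition and gives every part its proportional share of every group up to $O(\sqrt t)$ items. The error does not depend on the numbers of items, groups or parts. Both $\frac12$ and $\sqrt t$ are optimal. The result follows from a new coloring theorem: if the vertices of a graph of maximum degree $\Delta$ carry vectors of Euclidean norm at most one, then for every $q\ge\Delta+1$ some proper $q$-coloring has all its class sums within an absolute constant of the average, in every coordinate.

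## 1 Introduction

Algorithms often assign people or records to committees, study cohorts and evaluation folds. Each of these *batches* should cover the data without near-duplicates. It should also reflect the population with respect to attributes such as sex, race and age.

For a single batch, these goals are combined in *fair max-min diversification* (FMMD). In the formulation of Wang, Mathioudakis, Li and Fabbri [1], one selects $k$ items, subject to bounds on each group, so as to maximize the smallest pairwise distance. Their experiments combine several attributes and measure the *price of fairness*, the loss of diversity relative to the unconstrained optimum. They find it small on most datasets. In the worst case it is unbounded, since the constraints may force two almost identical items into the solution.

We study the problem in which *every* item must be placed in one of $q$ batches, and every batch must be diverse and fair. No inconvenient item can be discarded. Nevertheless, we prove that the price of fairness is at most two once a small additive error is allowed.

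Wang et al. reduce FMMD to finding a fair independent set in a threshold graph. For partitions, the same reduction leads to a basic question about graphs: *do $\Delta+1$ colors suffice for a proper coloring that is as balanced, up to a constant factor, as one can guarantee when there are no edges at all?* We show that they do.

### 1.1 Related Work

Moumoulidou et al. [2] introduced FMMD. For $C$ disjoint groups, Addanki et al. [3] gave a polynomial-time $\frac1{C+1}$-approximation, and Wang et al. [1] gave a $\frac{1-\varepsilon}5$-approximation in time exponential in $k$. Mestre et al. [4] improved the latter ratio to $\frac14$. They also obtained ratio $\frac12$ when the quotas are at least $4\varepsilon^{-2}\ln(2C)$ and may be missed by a factor $1-\varepsilon$. Mahabadi et al. [5] obtained ratio $\frac16$ for overlapping groups in time doubly exponential in $C$. All these algorithms select one subset. Partitioning under the max-min objective, with one balanced weight, is the maximum dispersion problem of Fernández et al. [6].

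Hajnal and Szemerédi [7] proved that $q\ge\Delta+1$ colors suffice to make the class sizes differ by at most one. Strong coloring [8] balances any number of *disjoint* groups but needs more colors; Haxell [9] showed that $3\Delta-1$ suffice. For one independent set and disjoint groups, Aharoni et al. [10] record a share of $\frac1{2\Delta}$ in general graphs and $\frac1{\Delta+1}$ in chordal graphs.

The closest work is that of Barman and Viswanathan [11] on weighted graphs. For one weight function and $q\ge\Delta+1$, they balance the classes within a factor of two after removing one vertex. They also show that with fewer than $3\Delta/2$ colors this factor cannot be below $\sqrt2$. Further multiplicative guarantees, for $\Delta$ small relative to $q$, appear in [12]. We know of no earlier additive bound for $\Delta+1$ colors that is independent of the numbers of vertices and groups, even for disjoint groups.

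Without edges, the question is one of discrepancy. The case $q=2$ is the Komlós conjecture, recently proved and made algorithmic by Guo, Fang and Lu (see [13, 14]). We use their algorithm as a subroutine.

### 1.2 Our Results

For vectors $a_v$ and a set $S$, write $a(S)=\sum_{v\in S}a_v$.

**Theorem 1.1.** *There is an absolute constant $B$ with the following property. Let $G=(V,E)$ have maximum degree less than $q$, and let $a_v\in\mathbb R^m$ satisfy $\|a_v\|_2\le1$ for all $v\in V$. Then $V$ has a partition into independent sets $S_1,\dots,S_q$ with*
$$\Big\|a(S_i)-\frac1q\,a(V)\Big\|_\infty\le B\qquad\text{for all } i\in[q].$$
*Such a partition can be found in expected polynomial time.*

The complete graph shows that the number of colors cannot be reduced.

**Theorem 1.2.** *Suppose each of $n$ items in a metric space belongs to at most $t$ of the groups $V_1,\dots,V_C$, and let $q<n$. Let $\mathtt{OPT}^*$ be the largest diversity of any partition into $q$ batches. In expected polynomial time one can find a partition $S_1,\dots,S_q$ such that, for all $i$ and $c$,*
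$$div(S_i)\ge\frac{\mathtt{OPT}^*}2,\qquad |S_i|=\frac nq\pm O(1),\qquad |S_i\cap V_c|=\frac{|V_c|}q\pm O(\sqrt t).$$

The proof has three steps.

1. We show that a random coloring can be derandomized with constant error if it is *local*, is *always* proper, and has *exactly* uniform marginals.
2. We split the graph repeatedly until each piece has a bounded number of colors. Degrees may then exceed the number of colors, so we preserve more structure than degrees.
3. On each piece, a natural random coloring fails with small probability at each vertex. We join it to one fixed coloring by a short sequence of compatible colorings, and move along this sequence near each failure. We then cancel the resulting bias exactly.

Several ingredients are borrowed. Repeated splitting follows Alon [8] and Doerr and Srivastav [15]. The decomposition into near-cliques and sparse vertices, and the use of repeated colors in sparse neighborhoods, are due to Molloy and Reed [16]. Coloring near-cliques from short random lists follows Assadi, Chen and Khanna [17]. Fixing distant random variables together is familiar from distributed derandomization [18]. Sequences of compatible colorings are homotopies of graph homomorphisms in the sense of [19].

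## 2 Preliminaries

In this section, we define the problem, show that Theorem 1.2 is tight, and state the tools we use.

**Fair Max-Min Partitioning (FMMP).** Let $V$ be a set of $n$ items with a metric $d$. For $S\subseteq V$, let $div(S)$ be the least distance between distinct items of $S$, with $div(S)=\infty$ if $|S|\le1$. The groups $V_1,\dots,V_C\subseteq V$ may overlap, and each item lies in at most $t\ge1$ of them. A partition $S_1,\dots,S_q$ of $V$ has *diversity* $\min_i div(S_i)$ and *violation*
$$\max_{i,c}\big|\,|S_i\cap V_c|-|V_c|/q\,\big|.$$
FMMP asks for large diversity and small violation.

**Hardness of FMMP.** Neither guarantee of Theorem 1.2 can be improved.

**Theorem 2.1.**

1. *For all $n>q\ge2$ there is an instance with $t=1$ in which every partition of diversity above $\mathtt{OPT}^*/2$ has violation at least $(n-1)/q$.*
2. *For $q=3$, it is NP-hard to distinguish instances that have a partition of violation $0$ and diversity $2$ from instances with $\mathtt{OPT}^*=1$.*
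3. *For $q=2$ there are instances in which every partition has violation $\Omega(\sqrt t)$.*

*Proof.* A graph defines a metric with distance $1$ on edges and $2$ on non-edges.

For (1), take a star whose leaves form the only group. Then $\mathtt{OPT}^*=2$, and diversity above $1$ forces the center to be alone in its batch.

For (2), take three disjoint copies of a graph, with $V$ as the only group. If the graph is 3-colorable, shifting the colors cyclically between the copies gives three equal batches of diversity $2$. Otherwise $\mathtt{OPT}^*=1$.

Part (3) is the classical discrepancy lower bound for Hadamard set systems [20]. ∎

**Probabilistic Tools.** We use the following standard results.

- *Chernoff bound.* If $Z$ is a sum of independent variables in $[0,b]$ and $z\ge6\,\mathbb EZ$, then $\Pr[Z\ge z]\le2^{-z/b}$.
- *McDiarmid's inequality.* If $Z$ is a function of $N$ independent variables, each of which affects it by at most $b$, then $\Pr[|Z-\mathbb EZ|\ge z]\le2\exp(-2z^2/(Nb^2))$.
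- *Local lemma* [21]. Suppose each of a family of events on independent variables has probability at most $\rho$ and shares variables with at most $D$ others. If $e\rho(D+1)\le1$, resampling finds an outcome avoiding all of them in an expected polynomial number of steps.

**Vector Balancing.** Running times count arithmetic operations, as in the following theorem.

**Theorem 2.2** (Guo, Fang and Lu [13, Theorem 1.1]). *Given vectors $b_j$ with $\|b_j\|_2\le1$, a deterministic polynomial-time algorithm finds signs $\epsilon_j\in\{-1,1\}$ with $\|\sum_j\epsilon_jb_j\|_\infty\le8272$.*

The bitwise rounding of Lovász, Spencer and Vesztergombi [22] gives the form we need. Put $\kappa=16545$.

**Lemma 2.3.** *Let $y\in[0,1]^N$ and $\|b_j\|_2\le1$. Fix disjoint index sets, on each of which $y$ has an integer sum. In polynomial time one can find $z\in\{0,1\}^N$ with the same sums on these sets and $\|\sum_j(z_j-y_j)b_j\|_\infty\le\kappa$.*

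*Proof.* Let $h=\lceil\log_2N\rceil$. Round each $y_j$ up or down to a multiple of $2^{-h}$, preserving the prescribed sums. This costs at most $1$.

For $s=h,\dots,1$, consider the indices with $2^sy_j$ odd. Each prescribed set contains an even number of them, which we pair. Move the two entries of each pair by $2^{-s}$ in opposite directions, and move each remaining odd entry by $\pm2^{-s}$. Theorem 2.2 chooses the directions at cost at most $2\cdot8272\cdot2^{-s}$. Summing the costs proves the lemma. ∎

## 3 Algorithms

We first reduce FMMP to coloring (Section 3.1). We then derandomize local colorings (Section 3.2), reduce the number of colors (Section 3.3), and construct the required local coloring (Section 3.4). Section 3.5 combines these steps.

### 3.1 From Partitions to Colorings

*Proof of Theorem 1.2 from Theorem 1.1.* Let $r$ be the minimum, over all items $v$, of the distance from $v$ to its $q$-th nearest other item. Some $q+1$ items lie within distance $r$ of one item. In any partition two of them share a batch, so $\mathtt{OPT}^*\le2r$.

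Join two items if their distance is less than $r$. This graph has maximum degree less than $q$, and its independent sets have diversity at least $r$. Let $\chi_v\in\{0,1\}^C$ record the groups of $v$. Apply Theorem 1.1 with $a_v=(1,\chi_v/\sqrt t)/\sqrt2$. ∎

**Algorithm Description.** Fix a sufficiently large absolute constant $L$, and put
$$\gamma=L^{-1/1000},\qquad\zeta=\gamma^{10},\qquad\eta=\gamma^{22},\qquad p=\gamma^{30},\qquad\delta=\gamma^{400}.$$
In Sections 3.3 and 3.4, asymptotic notation refers to $L\to\infty$ and is uniform over all instances.

> **Algorithm 1: BalancedColoring**
>
> **Input:** a graph $G$ of maximum degree less than $q$, and vectors $a_v$.
>
> 1. If $q<L$, treat $(G,q)$ as the only piece. Otherwise, turn the near-cliques of $G$ into cliques of size $q$ (Lemma 3.2), and split the vertices and colors into pieces with fewer than $2L$ colors each (Lemma 3.3).
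> 2. For each piece, construct a local uniform random coloring (Section 3.2 if $q<L$, and Theorem 3.4 otherwise).
> 3. Fix its random variables by Lemma 3.1.
> 4. Return the color classes of all pieces.

### 3.2 Derandomizing Local Colorings

A random $q$-coloring $\varphi$ is *$\Lambda$-local* if it is a function of independent variables such that:

- each variable takes at most $\Lambda$ values;
- each color $\varphi(v)$ depends on at most $\Lambda$ variables;
- each variable affects at most $\Lambda$ vertices.

It is *uniform* if it is proper for every outcome and $\Pr[\varphi(v)=i]=1/q$ for all $v$ and $i$.

**Lemma 3.1.** *Let $\|a_v\|_2\le1$. Every $\Lambda$-local uniform coloring has an outcome whose classes satisfy $\|a(S_i)-a(V)/q\|_\infty\le2\kappa\Lambda^3$. For constant $\Lambda$, it can be found in polynomial time.*

*Proof.* Let $\Phi=\sum_va_v\otimes e_{\varphi(v)}$. The $i$-th block of $\Phi$ is $a(S_i)$, and that of $\mathbb E\Phi$ is $a(V)/q$. Greedily divide the variables into $\Lambda^2$ families so that no vertex depends on two variables of one family. We fix the families in turn.

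Fixing a family changes the conditional expectation of $\Phi$ by $\sum_\xi g_\xi(\xi)$, where $\xi$ ranges over the family. Here $g_\xi$ is the change contributed by the vertices that depend on $\xi$. It has mean zero and Euclidean norm at most $2\Lambda$, and it can be computed by enumeration.

Apply Lemma 2.3 with one index for each value of each variable, with the probabilities as $y$, and with one prescribed set per variable. This selects values for which the change is at most $2\kappa\Lambda$ in every coordinate. Now sum over the families. ∎

This proves Theorem 1.1 when $q<L$. Process the vertices in $q$ rounds, given by any fixed proper coloring. Each vertex takes the first available color in its own uniformly random ordering of $[q]$. The result is always proper, uniform by symmetry, and $\Lambda$-local for some $\Lambda$ depending only on $L$.

### 3.3 Reducing the Number of Colors

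Assume $q\ge L$. We work with graphs that contain designated disjoint *cliques*. Vertices outside them are *free*. A neighbor of $v$ is *external* unless it lies in the same clique as $v$. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods.

**Lemma 3.2.** *By merging disjoint pairs of non-adjacent vertices, adding vertices and adding edges, one can turn $G$ in polynomial time into a graph with cliques of size exactly $q$ such that:*

1. *each free vertex has at most $q$ neighbors, and at most $(1-\gamma+2\eta)q$ in any one clique;*
2. *each clique vertex has at most $2.5\gamma q$ external neighbors;*
3. *each clique contains at least $(1-\zeta)q$ designated* core *vertices, each with at most $\zeta q$ external neighbors;*
4. *the free neighbors of a free vertex span at most $(1-\eta)q^2/2$ edges.*

*Proof.* Call $z$ *dense* if $Q=N[z]$ satisfies $\sum_{u\in Q}|N[u]\cap Q|>(1-\eta)q^2$. In that case $(1-\eta)q<|Q|\le q$ and
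$$\sum_{u\in Q}\big(q-|N[u]\cap Q|\big)<\eta q^2.\tag{3.1}$$
The summand bounds both $|N[u]\setminus Q|$ and $|Q\setminus N[u]|$. Define
$$K=K(z)=\{u\in V:|N[u]\cap Q|\ge(1-\gamma)q\}.$$
Then $z\in K$, and (3.1) gives $|Q\setminus K|\le\eta q/\gamma$. Fewer than $\eta q^2$ edges leave $Q$, so $|K\setminus Q|\le2\eta q$.

Repeatedly choose a dense vertex $z$ outside the sets chosen so far, and add $K(z)$. These sets are disjoint. To see this, suppose $K(z)$ meets an earlier $K(z')$, and put $Q'=N[z']$. Then $|Q\cap Q'|\ge(1-2\gamma)q\ge q/2$. Summing
$$|Q\setminus Q'|\le|Q\setminus N[u]|+|N[u]\setminus Q'|$$
over $u\in Q\cap Q'$ and using (3.1) gives $|Q\setminus Q'|\le4\eta q$. Hence $|Q\cap Q'|\ge(1-5\eta)q$, so $z\in K(z')$, a contradiction.

Fix a chosen set $K$. A vertex of $K$ has at most $(\gamma+\eta/\gamma)q$ neighbors outside $K$. A vertex outside $K$ has at most $(1-\gamma+2\eta)q$ neighbors in $K$. All but $2\eta q/\zeta$ vertices of $Q$ contribute at most $\zeta q/2$ to (3.1). These vertices lie in $K$ and have at most $\zeta q$ neighbors outside it. Those that are not merged below form the core.

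Suppose $|K|=q+s$ with $s>0$, so $s\le2\eta q$. The complement of $G[K]$ has minimum degree at least $s$, and therefore has a matching of size $s$. Indeed, for any smaller maximal matching, two uncovered vertices send at least three edges to some matching edge, which gives an augmenting path. Merge the $s$ matched pairs. If instead $|K|<q$, add $q-|K|$ new vertices. In all cases, finish by making $K$ a clique.

Properties 1–3 follow from the bounds above. Property 4 holds because free vertices are not dense and edges between free vertices are unchanged. ∎

A merged vertex receives the sum of its two vectors, and a new vertex receives the zero vector. All norms are now at most $2$. A proper coloring of the new graph gives a proper coloring of $G$ with the same class sums.

Call a pair $(H,r)$ *reduced* if $L\le r<2L$ and the following hold.

- **(R1)** Each free vertex has at most $(1+\delta)r$ neighbors, and at most $(1-\gamma/2)r$ in any one clique.
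- **(R2)** Each clique has exactly $r$ vertices, each with at most $3\gamma r$ external neighbors. All but $2\zeta r$ of them are core vertices, which have at most $2\zeta r$ external neighbors.
- **(R3)** The free neighbors of a free vertex span at most $(1-\eta/3)r^2/2$ edges.

**Lemma 3.3.** *In expected polynomial time, the graph of Lemma 3.2 can be partitioned into induced subgraphs $H_j$, with integers $r_j$ summing to $q$, such that every $(H_j,r_j)$ is reduced and*
$$\|a(V(H_j))/r_j-a(V)/q\|_\infty=O(1/L).$$

*Proof.* Assign each free vertex to one of two *sides* at random. For a free vertex $w$, let $e(w)$ count the edges between free neighbors of $w$ on different sides. We require that $w$ has at most $q/2+q^{0.55}$ free neighbors on each side and that $e(w)\le(1-\eta)q^2/4+q^{1.55}$. By McDiarmid's inequality, this fails with probability $O(\exp(-q^{0.1}))$. Each failure event shares variables with at most $q^2$ others. The local lemma therefore gives an assignment that works for all $w$.

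Start with one piece, consisting of all vertices and $q$ colors. In a piece with vertex set $U$ and $r$ colors, we track the numbers $e(w)$ and the sizes of the following sets, all taken within $U$:

- the external neighborhood of each vertex;
- the neighbors of each free vertex in each clique, and its free neighbors on each side;
- the non-core vertices of each clique.

Inductively, every vertex has at most $2r$ external neighbors, so it lies in $O(r)$ tracked sets.

If $r\ge2L$, put $r_1=\lfloor r/2\rfloor$, $r_2=r-r_1$ and $\theta_j=r_j/r$. We split $U$ into $U_1$ and $U_2$ by two applications of Lemma 2.3, with all entries of $y$ equal to $\theta_1$. The first application places the clique vertices and the first side, with the cliques as prescribed sets. The second places the second side.

The vector of a vertex $u$ consists of $a_u$ and additional coordinates, each scaled by $r^{-1/2}$. These are the indicators of the tracked sets and, if $u$ is free, the following coordinates for each free neighbor $w$ of $u$:

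- in the first application, the number of common neighbors of $u$ and $w$ on the second side, divided by $r$;
- in the second application, for $j=1,2$, the number of their common neighbors on the first side that were placed in $U_j$, divided by $r$.

Before scaling, $u$ has $O(r)$ nonzero additional coordinates, all in $[0,1]$. Its vector therefore has norm $O(1)$. Consequently:

- $U_j$ receives exactly $r_j$ vertices of each clique;
- it receives a $\theta_j$ share of each tracked set, up to $O(\sqrt r)$;
- it contains $\theta_j^2e(w)\pm O(r^{3/2})$ of the edges counted by $e(w)$;
- $\|a(U_j)-\theta_ja(U)\|_\infty=O(1)$.

Continue until every piece has between $L$ and $2L-1$ colors. Along any branch, $r$ decreases geometrically. Thus set sizes divided by $r$, and the numbers $e(w)/r^2$, change by $O(L^{-1/2})=o(\delta)$ in total. Likewise $a(U)/r$ changes by $O(1/L)$. This justifies the inductive degree bound and gives (R1) and (R2).

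Finally, the free neighbors of a free vertex span at most
$$\big(\tfrac12+\delta\big)^2r^2+\big(\tfrac{1-\eta}4+\delta\big)r^2\le(1-\eta/3)\,r^2/2$$
edges, which is (R3). ∎

### 3.4 A Local Uniform Coloring

**Theorem 3.4.** *Every reduced pair $(H,q)$ has a $\Lambda$-local uniform $q$-coloring, where $\Lambda$ depends only on $L$. Its description can be computed in expected polynomial time.*

In this section $(H,q)$ is reduced, so $q=\Theta(L)$ and closed neighborhoods have at most $2q$ vertices. A quantity is *negligible* if it is $L^{-\omega(1)}$. An event is *likely* if it fails with negligible probability. An intersection of $L^{O(1)}$ likely events is likely.

Divide the vertices once and for all into $L^{O(1)}$ rounds, so that vertices in the same round are at distance more than $10$. Every sequential procedure below follows these rounds, and handles a clique in the round of one of its vertices. Information then travels only a distance bounded in terms of $L$.

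A free vertex $w$ is *safe* in a partial coloring if $\deg w\le q-2$, or if at least $2\delta q$ colors occur twice or more on $N(w)$. By (R1), at least two colors are then absent from $N(w)$ in every extension. This remains true if the vertices of two color classes are recolored arbitrarily.

**Trials.** A free vertex is *attached* to a clique $K$ if it has at least $4\gamma q$ neighbors in $K$. Let $A(v)$ be the set of cliques that $v$ is attached to or belongs to. Then $|A(v)|\le1/(3\gamma)$. At most $3\zeta q^2$ edges leave a clique, so at most $\zeta q/\gamma$ vertices are attached to it.

Every clique must use every color, and an attached vertex can block its color on most of a clique. We therefore color it together with a vertex of that clique.

The *trial set* $J_v$ consists of $v$ and one *helper* in each clique to which $v$ is attached. Each helper is chosen independently and uniformly among the core vertices of that clique that are not adjacent to $v$. There are at least $\gamma q/3$ choices, and $|J_v|\le1/\gamma$. Two vertices $u,u'$ *fit* if $J_u$ and $J_{u'}$ are disjoint and their union is independent.

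**Lemma 3.5.** *If $w$ is free and $\deg w\ge q-1$, the expected number of fitting pairs in $N(w)$ is at least $\gamma^{24}q^2$.*

*Proof.* Call distinct vertices $u,u'$ *apart* if they are non-adjacent and $A(u)\cap A(u')=\emptyset$. Let $h\le2q$ be the number of $u\in N(w)$ with $A(u)\ne\emptyset$.

An apart pair can fail to fit in two ways. First, a helper of one vertex may be adjacent to the other vertex. Helpers are core vertices, so this affects at most $h\cdot2\zeta q/\gamma$ pairs. Second, two helpers may be adjacent. Helpers in different cliques are adjacent with probability at most $6\zeta/\gamma$. So this has probability at most $6\zeta/\gamma^3$ for each of the at most $2qh$ pairs that have helpers. In expectation, $O(\gamma^7hq)$ apart pairs fail to fit.

*Case #1: $w$ has at least $\gamma^2q$ neighbors in some clique $K$.* At least $\gamma^2q/2$ of them are core vertices. Each of these is apart from at least
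$$\gamma q/2-1-2\zeta q-\zeta q/\gamma\ge\gamma q/3$$
vertices of $N(w)\setminus K$. This gives $\gamma^3q^2/6$ apart pairs, which suffices.

*Case #2: Case #1 does not hold, and $h\ge\eta q/12$.* Let $u\in N(w)$ have $A(u)\ne\emptyset$. If $u$ is free, it has at most $(1+\delta-4\gamma+\gamma^2)q$ neighbors in $N(w)$. Otherwise it has at most $(\gamma^2+3\gamma)q$. Either way, it has at least $3\gamma q$ non-neighbors in $N(w)$. At most $|A(u)|(\gamma^2q+\zeta q/\gamma)\le\gamma q$ vertices $u'\in N(w)$ have $A(u')\cap A(u)\ne\emptyset$. So there are at least $\gamma hq$ apart pairs. The expected number of fitting pairs is at least $\gamma hq/2\ge\gamma^{23}q^2/24$.

*Case #3: $h<\eta q/12$.* At least $q-1-\eta q/12$ neighbors of $w$ are free and unattached. By (R3), they contain at least $\eta q^2/13$ non-adjacent pairs, and all of these fit. ∎

A *trial coloring* is generated as follows. We are given a set $X$ of banned vertices and a set $F(x)$ of banned colors for each vertex $x$; these may be empty. Independently, each vertex $v$ draws $J_v$, draws a uniform color $i_v$, and becomes *active* with probability $p$. An active vertex $v$ *succeeds* if:

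- $J_v$ is independent, $J_v\cap X=\emptyset$, and $i_v\notin F(x)$ for all $x\in J_v$;
- the trial set of no other active vertex meets $J_v$;
- no other active vertex of color $i_v$ has a trial set adjacent to $J_v$.

For each successful $v$, all of $J_v$ receives color $i_v$. The result is a proper partial coloring. It is also *closed*: if a vertex attached to $K$ has color $i$, then some vertex of $K$ has color $i$.

The *load* of color $i$ at $K$ is the number of edges from $K$ to vertices of color $i$ that are neither in $K$ nor attached to $K$. A trial coloring is *spread* at $K$ if every load at $K$ is at most $q/100$. It is *light* at $x$ if it colors at most $24pq$ vertices of $N[x]$.

**Lemma 3.6.** *For any fixed bans, a trial coloring is likely to be light at a given vertex and spread at a given clique. It is also likely to make a given free vertex $w$ safe, provided that every $x$ within distance $3$ of $w$ satisfies*
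$$|N[x]\cap X|\le48pq\qquad\text{and}\qquad|F(x)|\le48pq+2\,\mathrm{ext}(x).$$
*Here $\mathrm{ext}(x)$ is the number of external neighbors if $x$ is in a clique, and $0$ if $x$ is free.*

*Proof.* For every vertex $x$,
$$\sum_v\Pr[v\text{ is active and }x\in J_v]\le p\Big(1+\frac{\zeta q}\gamma\cdot\frac3{\gamma q}\Big)\le2p.\tag{3.2}$$
Thus active trial sets cover at most $4pq$ vertices of $N[x]$ in expectation, counted with multiplicity, and each covers at most $1/\gamma$. Their expected contribution to a given load is at most $3\zeta q^2\cdot2p/q=o(q)$, and each contributes at most $4\gamma q+2\zeta q/\gamma\le5\gamma q$. The Chernoff bound gives lightness and spread.

For safety, assume $\deg w\ge q-1$. In expectation, $O(pq^2/\gamma^2)$ pairs in $N(w)$ have a trial set that meets $X$. By Lemma 3.5, the expected number of fitting pairs whose trial sets avoid $X$ is at least $\gamma^{24}q^2/2$. For such a pair, the number of colors banned somewhere on its trial sets is at most
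$$(2/\gamma)(48pq+4\zeta q)+12\gamma q=o(q).$$
Fix the two trial sets and a color. By (3.2), the expected number of other active vertices whose trial sets meet them, or are adjacent to them and have that color, is $O(p/\gamma)$. The expected number of other active vertices of that color in $N(w)$ is at most $2p$.

First reveal the choices of the vertices in $N(w)$. Call a color *promising* if exactly two of them are active with that color, and both would succeed if all vertices outside $N(w)$ were inactive. The number $Y$ of promising colors satisfies
$$\mathbb EY\ge\frac{\gamma^{24}q^2}2\cdot\frac{p^2}{2q}\cdot\frac12=\frac{\gamma^{84}q}8.$$
The trial sets of promising colors are disjoint. So activating one more vertex destroys at most $1+1/\gamma$ promising colors and creates at most one. By McDiarmid's inequality, $Y\ge\gamma^{84}q/16$ except with probability $\exp(-\Omega(\gamma^{170}q))$, which is negligible.

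Now reveal the remaining choices. Each vertex spoils at most $1+1/\gamma$ promising colors, and the expected total is $O(p/\gamma)Y$. By the Chernoff bound, it is likely that at least $Y/2\ge2\delta q$ survive. Each survivor occurs twice on $N(w)$. ∎

**Completing the Cliques.** The procedure $\mathsf{Complete}$ takes a closed proper partial coloring $\pi$ and up to two *rivals*, which are partial colorings of the clique vertices.

Each clique vertex *marks* each color independently with probability $(\ln^2L)/q$. Let $u\in K$ be uncolored by $\pi$, and let $i$ be a color that $\pi$ does not use in $K$. The pair $(u,i)$ is *open* if no external neighbor of $u$ has marked $i$ or has color $i$ in $\pi$ or in a rival.

If the marked open pairs contain a perfect matching between the uncolored vertices of $K$ and its unused colors, we color $K$ by a uniformly random such matching. Otherwise $K$ *fails*. The output $\psi$ is the resulting partial coloring of the clique vertices, including their colors from $\pi$. By construction, $\pi\cup\psi$ is always proper.

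**Lemma 3.7.** *Suppose $\pi$ is the union of at most two trial colorings, each spread at $K$ and light at the vertices of $K$. Suppose all loads of the rivals at $K$ are at most $q/20$. Then it is likely that $K$ does not fail and that all loads of $\psi$ at $K$ are at most $q/20$.*

*Proof.* Reveal the marks outside $K$. For each color, count the edges from $K$ to outside vertices that marked it. For each $u\in K$, count the marks of its external neighbors. These counts have mean $o(q)$ and are sums of independent terms of size at most $3\gamma q$. So it is likely that all are at most $q/100$. In that case, every load of $\psi$ at $K$ is at most $3q/100$.

Since $\pi$ is closed, a color unused in $K$ appears on no vertex attached to $K$. It therefore lies in at most $(\frac2{100}+\frac2{20}+\frac1{100})q=0.13q$ pairs that are not open. An uncolored vertex lies in at most $9\gamma q+q/100\le0.13q$ such pairs. There are $q'\ge0.98q$ uncolored vertices, and equally many unused colors.

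If $K$ fails, Hall's theorem gives a set of vertices and a set of colors, of total size $q'+1$, with no marked open pair between them. If the smaller set has size $s\ge1$, there are at least $0.36qs$ open pairs between them. The marks inside $K$ are still unrevealed, so the failure probability is at most
$$\sum_{s\ge1}2q^{2s}\exp(-0.36\,s\ln^2L),$$
which is negligible. ∎

**Removing All Failures.** Consider the *basic experiment*: generate a trial coloring without bans, and complete it without rivals. Each of the following is likely and depends only on choices within distance $O(1)$:

- the trial coloring is light at a given vertex and spread at a given clique;
- it makes a given free vertex safe;
- a given clique does not fail, and the completion has all loads there at most $q/20$.

By the local lemma, we can compute an outcome $(\pi_0,\psi_0)$ in which these statements hold everywhere. It is fixed from now on.

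Let $(\pi_1,\psi_1)$ be a fresh outcome of the basic experiment. Extend $\pi_1\cup\psi_1$ by giving each uncolored free vertex in turn a uniformly random available color, if it has one. Call the resulting proper partial coloring $\varphi^*$. The joint distribution of $(\pi_1,\psi_1,\varphi^*)$ is invariant under permutations of the colors.

**Lemma 3.8.** *There is a local random coloring $\varphi$ that is always complete and proper, such that $\varphi(v)=\varphi^*(v)$ is likely for every $v$.*

*Proof.* Generate a third trial coloring $\pi$ with the following bans. The set $X$ consists of the vertices colored by $\pi_0$ or $\pi_1$. The set $F(x)$ contains the colors that $\pi_0$ or $\pi_1$ uses on $N(x)$. For a clique vertex $x$, it also contains the colors that $\psi_0$ or $\psi_1$ uses on the external neighbors of $x$.

Both $\pi_0\cup\pi$ and $\pi_1\cup\pi$ are then proper and closed. With fresh randomness each time, put
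$$\psi_j'=\mathsf{Complete}(\pi_j\cup\pi;\ \psi_j)\quad(j=0,1),\qquad\psi=\mathsf{Complete}(\pi;\ \psi_0',\psi_1').$$
Define proper partial colorings $\sigma_0,\dots,\sigma_8$ as the unions in the columns of this table.

| | $\sigma_0$ | $\sigma_1$ | $\sigma_2$ | $\sigma_3$ | $\sigma_4$ | $\sigma_5$ | $\sigma_6$ | $\sigma_7$ | $\sigma_8$ |
|---|---|---|---|---|---|---|---|---|---|
| trials | $\pi_0$ | $\pi_0$ | $\pi_0\cup\pi$ | $\pi$ | $\pi$ | $\pi$ | $\pi_1\cup\pi$ | $\pi_1$ | $\pi_1$ |
| cliques | $\psi_0$ | $\psi_0'$ | $\psi_0'$ | $\psi_0'$ | $\psi$ | $\psi_1'$ | $\psi_1'$ | $\psi_1'$ | $\psi_1$ |

Consecutive colorings have two properties.

(a) One of $\pi_0,\pi,\pi_1$ is contained in both.

(b) If $uv$ is an edge that is not inside a clique, then $\sigma_j(u)\ne\sigma_{j+1}(v)$ whenever both are defined.

Property (a) is read from the table. Property (b) is immediate when one coloring contains the other. In the remaining steps the free vertices keep their colors, so we may assume that $u$ and $v$ lie in different cliques.

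Compare $\psi_j'(u)$ with $\psi_j(v)$. If $u$ was colored by the matching, they differ because $\psi_j$ is a rival. If $u$ was colored by $\pi$, they differ by the bans. If $u$ was colored by $\pi_j$, they differ because $\psi_j$ is proper. Similarly, $\psi(u)\ne\psi_j'(v)$, either because $\psi_j'$ is a rival or because $u$ has the same color $\pi(u)$ in both. These arguments apply to both orientations of the edge, which proves (b).

Call a clique vertex *faulty* if its clique fails in one of $\psi_1,\psi_0',\psi_1',\psi$. Call a free vertex *faulty* if it is not safe in $\pi$ or not safe in $\pi_1$. The bans satisfy the hypothesis of Lemma 3.6 whenever $\pi_1$ is light near the vertex in question. Applying Lemmas 3.6 and 3.7 in the order of generation shows that each vertex is faulty with negligible probability.

Let $D(v)$ be the distance from $v$ to the nearest faulty vertex after every clique is contracted to a point. Define
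$$\ell(v)=\min\{8,\lfloor D(v)/2\rfloor\},\qquad\sigma(v)=\sigma_{\ell(v)}(v).$$
The level $\ell$ is constant on cliques and takes at most two consecutive values on any closed neighborhood. By (b), $\sigma$ is proper.

Every clique is fully colored by $\sigma$, because faulty cliques use $\psi_0$. Every free vertex $w$ is safe in $\sigma$. If $w$ is faulty, its neighborhood has level $0$, and $w$ is safe in $\pi_0$. Otherwise $w$ is safe in all three trial colorings, and (a) applies.

Now give the color $\varphi^*(v)$ to each uncolored free vertex $v$ whose closed neighborhood has level $8$. This color is defined because $v$ is safe in $\pi_1$. No conflict arises, since all colored neighbors of $v$ agree with $\varphi^*$. Color the remaining free vertices greedily, which safety allows.

The result $\varphi$ is complete and proper. It agrees with $\varphi^*$ at $v$ whenever $D(v)\ge17$, which is likely. ∎

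**Removing the Bias.** The marginals of $\varphi$ are close to $1/q$. This is not enough, because small biases could add up over all vertices. We now cancel them exactly.

*Proof of Theorem 3.4.* Let $\beta$ be a negligible upper bound on $\Pr[\varphi(v)\ne\varphi^*(v)]$, where an undefined $\varphi^*(v)$ counts as a disagreement. We correct the cliques first and the free vertices afterwards.

Two vertices $u,u'\in K$ are *swappable* if neither has an external neighbor in a clique with the color of the other. The move $\mu=(u,u',i,j)$ is *applicable* if $u$ and $u'$ have colors $i$ and $j$, they are swappable, and all their free neighbors are safe.

The move exchanges the two colors, uncolors the free neighbors that are now in conflict, and recolors those neighbors greedily. Only vertices of two color classes change, so this is possible. The move changes no other clique. It adds $T_\mu=(e_u-e_{u'})\otimes(e_j-e_i)$ to the vertex–color incidence matrix of $K$.

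Let $E_K$ be the event that $\varphi^*$ colors everything within distance $2$ of $K$, that it makes all free neighbors of $K$ safe, and that all loads of $\psi_1$ at $K$ are at most $q/20$. This event is likely and invariant under color permutations. When it holds, each $u\in K$ is swappable in $\varphi^*$ with at least $q-1-3\gamma q-q/20\ge0.9q$ vertices.

Let $\Gamma_K$ be the graph of pairs for which, with probability at least $\frac14$, the event $E_K$ holds and the pair is swappable in $\varphi^*$. By averaging, $\Gamma_K$ has minimum degree above $q/2$, and hence diameter at most $2$. By symmetry, for each edge of $\Gamma_K$ and each $i\ne j$, these events occur with colors $i,j$ with probability at least $1/(4q^2)$. If the current coloring also agrees with $\varphi^*$ within distance $2$ of $K$, the move is applicable.

The matrix $M(u,i)=1/q-\Pr[\varphi(u)=i]$, for $u\in K$, has zero row and column sums. Its entries have absolute value at most $2\beta$. For any fixed $u_0\in K$,
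$$M=\sum_{u,i}M(u,i)\,(e_u-e_{u_0})\otimes(e_i-e_1).$$
Expand each $e_u-e_{u_0}$ along a path of length at most $2$ in $\Gamma_K$, and absorb signs by exchanging the two colors. This gives $M=\sum_\mu\lambda_\mu T_\mu$ over moves on edges of $\Gamma_K$, with $\lambda_\mu\ge0$ and $\sum_\mu\lambda_\mu\le4q^2\beta$.

Let $\rho_\mu$ be the probability that $\mu$ is applicable when the turn of $K$ comes. Using a fresh variable, select $\mu$ with probability $\lambda_\mu/\rho_\mu$, and select nothing with the remaining probability. Perform the selected move if it is applicable. The expected change of the incidence matrix is exactly $M$. So the marginals on $K$ become $1/q$, and later moves do not alter them.

We check by induction that $\rho_\mu\ge1/(8q^2)$, so that these probabilities are well defined. If the bound held at all earlier cliques, each of them selected a move with probability at most $32q^4\beta$. A vertex can be affected by at most $2q$ cliques. So each vertex still disagrees with $\varphi^*$ with probability $O(q^5\beta)$. A union bound over the vertices within distance $2$ of $K$ gives
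$$\rho_\mu\ge\frac1{4q^2}-q^{O(1)}\beta\ge\frac1{8q^2}.$$

For a free vertex $v$, use the moves that change its color from $i$ to a color $j\ne i$ absent from $N(v)$. It is likely that $\varphi^*$ colors all of $N[v]$ and makes $v$ safe. By symmetry, this happens with a given move applicable with probability at least $1/(2q^2)$.

After the clique corrections, the bias of $v$ is a vector with sum zero and entries $O(q^5\beta)$. It is therefore a nonnegative combination of the vectors $e_j-e_i$, with coefficients summing to $O(q^6\beta)$. The same selection rule and induction make the marginals of $v$ exactly $1/q$, without changing any other vertex.

The final coloring is proper for every outcome. Each color depends only on variables within a distance bounded in terms of $L$. Each variable has a bounded number of values; a uniform choice from a random set is implemented by a random ordering of all candidates. Thus the coloring is $\Lambda$-local with $\Lambda$ depending only on $L$. Each probability used above is computed by an enumeration of bounded size. ∎

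### 3.5 Theoretical Analysis

*Proof of Theorem 1.1.* If $q>|V|$, give all vertices distinct colors; the error is at most $2$. The case $q<L$ was settled in Section 3.2.

Otherwise, apply Lemmas 3.2 and 3.3. Color each piece $(H_j,r_j)$ with its own $r_j$ colors, using Theorem 3.4 and Lemma 3.1. Different pieces use different colors, so the combined coloring is proper. The vectors have norm at most $2$, so every class $S$ of $H_j$ satisfies
$$\Big\|a(S)-\frac{a(V)}q\Big\|_\infty\le\Big\|a(S)-\frac{a(V(H_j))}{r_j}\Big\|_\infty+O(1/L)\le4\kappa\Lambda^3+1.$$
This is an absolute constant. Undoing the merges and deleting the added vertices preserves all class sums.

There are at most $q\le|V|$ pieces. The applications of the local lemma take expected polynomial time, and all other steps take polynomial time. ∎

## 4 Further Consequences

**Weighted Equitable Colorings.** The multiplicative loss in [11] disappears if a constant number of vertices may be removed instead of one.

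**Corollary 4.1.** *Let $G$ have maximum degree less than $q$, and let $f_1,\dots,f_m$ be nonnegative vertex weights. There is a proper $q$-coloring such that, for every $j$ and all classes $S,S'$, removing $O(\sqrt m)$ vertices from $S$ leaves $f_j$-weight at most $f_j(S')$.*

*Proof.* Let $b=\lceil3B\sqrt m\rceil$. By adding isolated vertices of weight zero, assume $|V|\ge bq$. For each $j$, call the $bq$ vertices of largest $f_j$-weight *heavy*, and let $\theta_j$ be the least heavy weight.

Use two coordinates for each $j$. The first is the indicator of being heavy. The second equals $f_j(v)/\theta_j$ on the other vertices, and is zero on heavy vertices or if $\theta_j=0$. These vectors have norm at most $\sqrt m$.

By Theorem 1.1, each class has between $2B\sqrt m$ and $b+B\sqrt m$ heavy vertices. The non-heavy weights of two classes differ by at most $2B\sqrt m\,\theta_j$. It therefore suffices to remove the heavy vertices of $S$. ∎

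**Lotteries for FMMD.** The linear program of Addanki et al. [3] gives a fractional solution $x$ with mass at most one in every open ball of radius $r=\mathtt{OPT}/2$ around an item. Theorem 1.1 decomposes such a solution entirely into diverse, nearly fair subsets.

**Corollary 4.2.** *Suppose $x\ge0$ has mass at most one in every open ball of radius $r$ around an item, and $qx$ is integral. Then there are $q$ subsets such that each item $v$ lies in exactly $qx_v$ of them, and each subset $S$ satisfies*
$$div(S)\ge r,\qquad|S|=x(V)\pm O(1),\qquad|S\cap V_c|=x(V_c)\pm O(\sqrt t)\quad\text{for all }c.$$

*Proof.* Make $qx_v$ copies of each item $v$. Join two copies if their items are equal or at distance less than $r$. The maximum degree is less than $q$. Apply Theorem 1.1 with the vectors of Section 3.1. ∎

A uniformly random one of these subsets contains each item with exactly its prescribed probability, and the group guarantees hold for every draw.

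## 5 Conclusion

We studied the partition of a dataset into batches that are all diverse and all fair with respect to overlapping groups. Half of the unconstrained optimum is always attainable with violation $O(\sqrt t)$, and neither quantity can be improved. The underlying theorem shows that the Komlós bound survives, up to a constant factor, the requirement of a proper coloring with $\Delta+1$ colors.

The contribution is theoretical. The constant $B$ and the constants in the running time are far too large for practical use, and a proof with small constants would be valuable. Our class sizes agree only up to an additive constant. We leave open whether they can be made to differ by at most one, as in the Hajnal–Szemerédi theorem, while the vectors remain balanced.
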